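# Learning, persistent shocks, and an almost sure information trap

Claude

*Autonomous unpublished manuscript*

**Abstract**

A society sets a tax rate in every period and uses Bayes' rule to learn the production function for a public good. The candidate functions are uniformly smooth and strongly concave, the prior is arbitrary, and shocks follow a known Gaussian autoregression. We find the exact degree of shock persistence beyond which experience refutes nothing: with probability one, the long-run belief has the same null sets as the prior. It suffices that a positive share of each shock is permanent. For fractionally integrated shocks the threshold is $d=1/2$. The result covers optimal experimentation with any discount factor $\delta<1$, every ex ante Pareto efficient plan under a common discount factor, and every deterministic strategy-proof rule that aggregates the bliss points of finitely many myopic voters. Beyond the threshold, and for priors that are smooth in all polynomial directions, we also find the limit law of an optimal experimenter's permanent loss. Divided by $\sqrt{1-\delta}$, it converges as $\delta\to1$ to a $\chi^2_1$ variable times an explicit constant that depends only on the shock process. Drawing a myopic ruler by lot in each period restores long-run efficiency.

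**Keywords:** Bayesian learning, optimal experimentation, long memory, voting.

**JEL-Classification:** C22, D72, D83, H10.

> *...a public can attain enlightenment only slowly.*
>
> Immanuel Kant (1784)

## 1 Introduction

Economists hold two views of the shocks that hit an economy. On the first, shocks fade, and output returns to the level that technology and policy determine. On the second, associated with Nelson and Plosser (1982), part of every shock stays forever. This disagreement is usually treated as one about business cycles. We show that it also bears on whether a society can find out how large its government should be.

Berentsen, Bruegger, and Loertscher (2008), henceforth BBL, ask whether experience leads to efficient policy. Their policy maker is myopic, entertains two production functions for a public good, and faces independent shocks. She either learns the truth or converges to the tax rate at which the two functions cross, which BBL call an information trap. If the functions do not cross, she learns the truth almost surely.

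We let shocks be serially correlated and allow any prior over uniformly smooth, strongly concave production functions. What is learned then depends on a single number $\Psi$, which measures the evidence that one permanent reform would generate. If $\Psi$ is infinite, society learns the output of its long-run policy, as in BBL. If $\Psi$ is finite, society almost surely never rules out any set of theories to which it initially gave positive probability. No crossing is needed. The conclusion holds for a discounting ruler who experiments optimally, for every ex ante efficient plan, and for myopic voters under a fixed strategy-proof rule.

We then determine what this trap costs an optimal experimenter whose prior is smooth in every polynomial direction. As the discount factor $\delta$ tends to one, her permanent loss has an explicit limit law that involves neither the prior, the production function, nor the income distribution. For random walk shocks with innovations of standard deviation $\sigma$, the loss is asymptotically distributed as $\frac{\sigma}{4}\sqrt{1-\delta}\,\chi^2_1$. The proof does not require solving the dynamic program.

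Three literatures bear on these results. First, Rothschild (1974), McLennan (1984), Easley and Kiefer (1988), Aghion, Bolton, Harris, and Jullien (1991), and Loertscher and McLennan (2012) show that optimal learning can be incomplete. The closest result is that of Kaji, Kandori, and Yamamoto (2026a,b), who obtain incomplete learning with probability one in a linear regression with a normal prior. We discuss it in Section 3.4. In Rustichini and Wolinsky (1995) and Keller and Rady (1999) the optimal action itself moves over time, whereas here it is constant.

Second, Piketty (1995), BBL, and Callander (2011) study societies that learn from experience and may stop at wrong beliefs or poor policies. We obtain such a conclusion for all the voting rules characterized by Moulin (1980), and we show that it is reversed when office is assigned by lot.

Third, we borrow ideas from statistics. Box and Tiao (1965) showed that a single level shift in an integrated series can be estimated only with limited precision. The issue here is whether an unending sequence of rational reforms does better. Comparing an optimal plan with one that stops experimenting is a familiar device (see, e.g., Rosenberg, Solan, and Vieille, 2009). Square-root regret bounds based on the van Trees inequality (Gill and Levit, 1995) appear in Keskin and Zeevi (2014), and sharp finite-horizon regret constants for a parametric problem appear in arXiv:2612.11287. Our limit law combines that inequality with a search scheme in the manner of Kiefer and Wolfowitz (1952) and with Stein's (1972) characterization of the normal distribution.

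Section 2 sets out the model, and Section 3 establishes the threshold. Section 4 studies patient rulers and rule by lot. Section 5 concludes, and the Appendix contains the proofs.

## 2 The model

As in BBL, incomes lie in $[y^{inf},y^{sup}]$, where $0\le y^{inf}<y^{sup}$, and mean income is one. A flat tax $\tau\in[0,1]$ finances a public good $H(\tau)$. A household with income $y$ has utility
$$u_y(\tau)=(1-\tau)y+H(\tau).$$

Fix constants $0<\kappa<K$. A *theory* is a function $H\in C^3[0,1]$ such that
$$|H|,|H'|,|H''|,|H'''|\le K,\qquad H''\le-\kappa,\qquad H'(0)\ge y^{sup}+\kappa,\qquad H'(1)\le y^{inf}-\kappa .$$
These are uniform versions of BBL's assumptions, with one more derivative. The true $H$ is drawn once from a prior $\mu$, which can be any Borel probability measure on the set $\Theta$ of theories.

The bliss point $\tau^y(H)$ solves $H'(\tau)=y$ and lies in $I\equiv[\kappa/K,1-\kappa/K]$. The Pareto efficient tax rates form the interval $\mathcal P(H)$ between the bliss points of the richest and the poorest household.

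In period $t$ society chooses $\tau_t$ and observes $h_t=H(\tau_t)+\varepsilon_t$. For a sequence $x=(x_1,x_2,\dots)$, write $(\pi*x)_t=\sum_{j=0}^{t-1}\pi_jx_{t-j}$. The shocks satisfy
$$(\pi*\varepsilon)_t=\eta_t,\qquad \pi_0=1,\qquad \sum_j|\pi_j|<\infty .$$
The innovations $\eta_t$ are i.i.d. $N(0,\sigma^2)$ and independent of $H$. Both $\pi$ and $\sigma>0$ are known. With $\boldsymbol\tau=(\tau_1,\tau_2,\dots)$, observing outcomes is equivalent to observing
$$r_t\equiv(\pi*h)_t=(\pi*H(\boldsymbol\tau))_t+\eta_t. \tag{1}$$

A permanent unit increase in output raises $r$ by $\psi_j\equiv\pi_0+\dots+\pi_j$ after $j$ periods. Define
$$\Psi_T\equiv\sum_{j<T}\psi_j^2,\qquad \Psi\equiv\lim_{T\to\infty}\Psi_T,\qquad \Pi\equiv\max_{|z|=1}\Big|\sum_j\pi_jz^j\Big| .$$

| Shocks | $\psi_j$ for $j\ge1$ | $\Psi$ finite | $\Pi$ |
|---|---|---|---|
| Independent (BBL) | $1$ | no | $1$ |
| AR(1) with coefficient $\rho\in[0,1]$ | $1-\rho$ | iff $\rho=1$ | $1+\rho$ |
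| $\varepsilon_t=\eta_t+\lambda\sum_{j<t}\eta_j$, with permanent share $\lambda\in(0,1]$ | $(1-\lambda)^j$ | yes | $2/(2-\lambda)$ |
| Fractionally integrated of order $d\in(0,1)$ | of order $j^{-d}$ | iff $d>1/2$ | $2^d$ |

*Table 1: Four shock processes.*

A *plan* chooses $\tau_t$ as a measurable function of past outcomes and of public lotteries, which are independent of $H$ and of the shocks. Let $\mathcal F_t$ be the information available when $\tau_t$ is chosen. We consider three kinds of *fixed regime*.

**(R1) A ruler.** The plan maximizes $(1-\delta)E\sum_t\delta^{t-1}u_y(\tau_t)$ for a given income $y$ and $\delta\in(0,1)$. The value $\delta=0$ stands for myopic maximization in every period. BBL's decision maker is the myopic ruler with the median income.

**(R2) An efficient plan.** Households share the prior $\mu$ and a discount factor $\delta\in(0,1)$. No other plan gives every household a higher expected discounted utility.

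**(R3) A voting rule.** There are finitely many myopic voters. Voter $i$ has income $y_i$ and a prior whose density $g_i$ with respect to $\mu$ is bounded and bounded away from zero. The tax rate is a fixed expression formed from their current bliss points and from constants in $[0,1]$ by taking maxima and minima. Here we set $\delta=0$.

The median rule is an instance of (R3). Moulin (1980) shows that, on the domain of single-peaked preferences, such expressions are exactly the deterministic strategy-proof rules that depend only on bliss points.

## 3 Dynamics and long-run equilibria

Call an adapted process $S$, with $S_0\equiv0$, *steady with bound $\beta$* if
$$S_t-S_{t-1}=D_t+A_t,\qquad \Big(E\sum_tD_t^2\Big)^{1/2}+\Big(E\Big(\sum_t|A_t|\Big)^2\Big)^{1/2}\le\beta ,$$
where $D$ and $A$ are adapted, $D_1=0$, and $E[D_t\mid\mathcal F_{t-1}]=0$ for $t\ge2$. In this section $C$ denotes a constant that depends only on $\kappa$, on $K$ and, under (R3), on the voters and the rule.

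**Proposition 1** *Under every fixed regime, $\tau_t=S_t+e_t$, where $S$ takes values in $[0,1]$ and is steady with bound $C$, and*
$$E\sum_te_t^2\le C\,\frac{\delta}{1-\delta}.$$
*In particular, $\tau_t$ converges almost surely to a limit $\tau_\infty$.*

Here $S_t$ is the myopic policy and $e_t$ is the deliberate experiment.

### 3.1 An informal discussion

Suppose that shocks follow a random walk. Then
$$h_t-h_{t-1}=H(\tau_t)-H(\tau_{t-1})+\eta_t ,$$
so only reforms are informative. Society reforms either because its beliefs have changed or because it wants to experiment. Beliefs form a bounded martingale, so their squared changes have a finite sum. An experiment is undertaken only if it raises the expected continuation value by enough to cover its quadratic cost, and the continuation value is bounded. Both sources of evidence are therefore finite.

With long memory this argument is not enough, because the effects of successive reforms overlap. Proposition 1 supplies what is missing. Apart from a summable remainder, revisions of the myopic policy are uncorrelated, so their effects do not reinforce one another. Taken together, they yield evidence of at most the same order as one permanent reform.

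### 3.2 The information trap

Let $P_H$ be the distribution of the infinite history when $H$ is true, and let $\mu_\infty$ be the posterior given that history. Two measures are *equivalent* if they have the same null sets. The following is our main result.

**Proposition 2** *Fix any prior on $\Theta$ and any fixed regime.*

*(a) If $\Psi<\infty$, there is a set of theories of prior probability one such that $P_H$ and $P_G$ are equivalent for all $H$ and $G$ in that set. Almost surely, $\mu_\infty$ is equivalent to $\mu$.*

*(b) If $\Psi=\infty$, then almost surely $\mu_\infty$ is concentrated on the theories $G$ that agree with the true $H$ at $\tau_\infty$.*

Part (a) also applies to an outside observer. No statistical test based on the history can distinguish two such theories with error probabilities that tend to zero. With two theories, the proposition gives a zero-one law.

**Corollary 1** *Let the prior give positive weight to exactly two theories, $H_A$ and $H_B$, and consider a ruler whose bliss points under them are $\tau_A<\tau_B$.*

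*(i) If $\Psi<\infty$, then almost surely the truth is not learned and $\tau_A<\tau_\infty<\tau_B$.*

*(ii) If $\Psi=\infty$, then almost surely either the truth is learned and $\tau_\infty$ is the true bliss point, or $H_A(\tau_\infty)=H_B(\tau_\infty)$.*

*Hence, if the two functions do not meet on $[\tau_A,\tau_B]$, the probability of learning the truth is zero when $\Psi<\infty$ and one when $\Psi=\infty$.*

BBL's description of the long run thus survives foresight and serial correlation up to the threshold. It fails for every positive permanent share $\lambda$, however small. For general priors we obtain the following.

**Corollary 2** *Let $\Psi<\infty$ and consider any fixed regime.*

*(i) If $\tau^y(H)$ has an atomless prior distribution, then $\tau_\infty\ne\tau^y(H)$ almost surely.*

*(ii) Unless some tax rate is Pareto efficient under $\mu$-almost every theory, $\tau_\infty$ is Pareto inefficient with positive probability.*

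Under the conditions of (ii), every plan that is efficient ex ante risks a policy that is inefficient forever. Nor does the experience of other countries remove the trap.

**Corollary 3** *Consider finitely many countries whose production functions have an arbitrary common joint prior. Innovations are independent across countries, and $\Psi<\infty$ in each. Each country has a ruler with a discount factor in $(0,1)$, who observes her own history and a given part of the past policies and outcomes of the others. In every Nash equilibrium, the posterior given the history of the whole world is almost surely equivalent to the prior.*

### 3.3 An efficiency ceiling

BBL's efficiency potential is a lower bound on the probability of reaching the right policy. We give a bound in the opposite direction, which holds at every date and on both sides of the threshold. Let $\mathrm{KL}_T(H,G)$ be the relative entropy of $P_H$ with respect to $P_G$ after $T$ observations.

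**Proposition 3** *Under every fixed regime and for every $G\in\Theta$,*
$$\int \mathrm{KL}_T(H,G)\,\mu(dH)\le \mathcal B_T\equiv\frac{C}{\sigma^2}\Big(\Psi_T+\Pi^2\frac{\delta}{1-\delta}\Big).$$
*If $H_A$ has prior probability $\alpha_1>0$ and the Pareto sets of $H_A$ and $H_B$ are disjoint, then*
$$P_{H_A}\big(\tau_{T+1}\notin\mathcal P(H_A)\big)+P_{H_B}\big(\tau_{T+1}\notin\mathcal P(H_B)\big)\ge\tfrac12e^{-\mathcal B_T/\alpha_1}.$$

For AR(1) shocks, $\Psi_T=1+(T-1)(1-\rho)^2$. The error bound therefore stays away from zero for $(1-\rho)^{-2}$ periods, uniformly in $\rho$. This is the square of the time over which a shock fades.

### 3.4 The model of Kaji, Kandori and Yamamoto

Kaji, Kandori, and Yamamoto (2026a,b) study a linear regression with unknown intercept and slope, independent normal shocks, and a normal prior. They show that smooth rules and optimal discounted policies almost surely fail to learn the slope at almost every regular parameter. Their decision maker does learn the mean outcome at her limit action, so her long-run belief is concentrated on a line of prior probability zero.

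Proposition 2(a) has a stronger conclusion, since the long-run belief excludes no set of positive prior probability. It also holds for every prior on $\Theta$, from two-point to infinite-dimensional, and for collective decisions. In exchange, it requires persistent shocks and concavity. Neither result contains the other.

## 4 Experimentation

### 4.1 A patient ruler

Consider a ruler with income $y$. Write $u=u_y$, $\tau^*=\tau^y(H)$ and $k=-H''(\tau^*)$. Her *permanent loss* and her *discounted regret* are
$$L\equiv u(\tau^*)-u(\tau_\infty),\qquad R\equiv(1-\delta)E\sum_t\delta^{t-1}\big[u(\tau^*)-u(\tau_t)\big].$$

Call the prior *rich* if it is the law of
$$H(\tau)=G(\tau)+\sum_{j\ge1}\theta_j\tau^j ,$$
where:

- $G,\theta_1,\theta_2,\dots$ are independent;
- $\theta_j$ has a $C^1$ density $f_j$ on $[-\bar\theta_j,\bar\theta_j]$ that is positive inside, vanishes at the endpoints, and satisfies $\int f_j'^2/f_j<\infty$;
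- $\sum_jj^3\bar\theta_j<\infty$, and $H\in\Theta$ for all values of the $\theta_j$.

The law of $G$ is otherwise unrestricted, and the $\bar\theta_j>0$ may be arbitrarily small. Richness thus says that the ruler is not entirely sure of any functional form.

**Proposition 4** *Let $\Psi<\infty$ and fix a rich prior. For each $\delta$ take any optimal plan of the ruler. As $\delta\to1$,*
$$\frac{R}{\sqrt{1-\delta}}\to\frac{\sigma}{\Pi},\qquad \frac{E[L]}{\sqrt{1-\delta}}\to\frac{\sigma}{2\Pi},$$
*and, in distribution under the joint law of $H$ and the history,*
$$\frac{L}{\sqrt{1-\delta}}\Rightarrow\frac{\sigma}{2\Pi}\,\chi^2_1,\qquad \frac{\sqrt k\,(\tau_\infty-\tau^*)}{(1-\delta)^{1/4}}\Rightarrow N\Big(0,\frac{\sigma}{\Pi}\Big).$$

Asymptotically, exactly half of the regret is permanent. Curvature does not affect the loss, because it makes experiments more costly and errors about the marginal product less costly in the same proportion.

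The proof shows that the permanent and transitory parts of the regret obey
$$E[L]\cdot\big(R-E[L]\big)\ge(1-o(1))\,\frac{\sigma^2(1-\delta)}{4\Pi^2}.$$
An explicit plan then shows that their sum is as small as this inequality permits. So the two parts are asymptotically equal and the inequality is asymptotically tight. Tightness forces the policy error to be asymptotically normal.

### 4.2 Rule by lot

In a fixed regime the distribution of power never changes. Suppose instead that the income $y_t$ of the period-$t$ ruler is drawn independently in every period from a distribution whose support is a nondegenerate compact interval $\mathcal Y\subset(y^{inf},y^{sup})$. The draw is public. Each ruler serves one term and chooses her myopic bliss point, which we denote by $S_t(y_t)$.

**Proposition 5** *For every prior on $\Theta$ and every shock process of Section 2, almost surely $S_t(y)\to\tau^y(H)$ uniformly in $y\in\mathcal Y$. Almost surely, all but finitely many of the policies chosen are Pareto efficient.*

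The interval $\mathcal Y$ may be an arbitrarily small neighborhood of the median income. Rulers who never intend to experiment then achieve what no patient ruler does when $\Psi<\infty$.

## 5 Conclusions

Whether a Bayesian society can refute a theory of public production depends on how long shocks last. Below an exact threshold of persistence, a fixed regime learns the output of its long-run policy. Above it, the regime refutes nothing, and under a rich prior the permanent loss of a patient ruler follows a universal law. Random changes in who governs supply the variation that optimal behavior does not.

We have assumed a single policy instrument, a known Gaussian shock process, and policies that affect the level of output. Below the threshold we have not determined how likely BBL's crossing trap is. Above it, that question does not arise, since the trap has probability one whether or not the theories cross.

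## Appendix

For a sequence $x$ let $|x|_T=(\sum_{t\le T}x_t^2)^{1/2}$. Let $\mathbf 1$ be the constant sequence, so that $|\pi*\mathbf 1|_T^2=\Psi_T$. By Parseval's identity, $\Pi$ is the norm of the map $x\mapsto\pi*x$ on square-summable sequences. In particular, $|\pi*x|_T\le\Pi|x|_T$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A steady process with bound $\beta$ satisfies $\|S_t\|_2\le\beta$ and converges almost surely and in $L^2$.

**Proof of Proposition 1** We begin with two lemmas. The first is a discrete form of Tanaka's formula.

**Lemma 1** *If $S$ is steady with bound $\beta$, then $S^+$ is steady with bound $3\beta$. Constants, linear combinations, maxima and minima of steady processes are steady.*

*Proof.* Let $\iota_t$ be the indicator of $\{S_{t-1}>0\}$. By convexity,
$$S_t^+-S_{t-1}^+=\iota_tD_t+\iota_tA_t+A_t',\qquad A_t'\ge0.$$
Summing over $t\le T$ gives $\|\sum_{t\le T}A'_t\|_2\le\|S_T^+\|_2+\beta\le2\beta$. Monotone convergence proves the first claim. The claim about constants and linear combinations is immediate. Maxima and minima follow from $\max(S,\tilde S)=\tilde S+(S-\tilde S)^+$. □

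**Lemma 2** *Let $U$ be a random element of $C^3[0,1]$ that is bounded by $K_1$, together with its first three derivatives. Let $U''\le-\kappa_1<0$ and $U'(0)>0>U'(1)$. For any filtration, the maximizer $S_t$ of $E[U\mid\mathcal F_t]$ is steady, with a bound that depends only on $K_1$ and $\kappa_1$.*

*Proof.* The process $M_t=E[U'\mid\mathcal F_t]$ is a martingale in the Hilbert space with norm $\|f\|_{\mathcal W}^2=\int_0^1(f^2+f'^2+f''^2)$, and $\|M_t\|_{\mathcal W}^2\le3K_1^2$. For $t\ge2$ let $a_t=\|M_t-M_{t-1}\|_{\mathcal W}$. Then
$$\sum_{t=2}^Ta_t^2=\|M_T\|_{\mathcal W}^2-\|M_1\|_{\mathcal W}^2-2\sum_{t=2}^T\langle M_{t-1},M_t-M_{t-1}\rangle .$$
Taking expectations gives $E\sum a_t^2\le3K_1^2$. The last sum is a martingale whose second moment is at most $3K_1^2E\sum a_t^2$. Hence $\|\sum a_t^2\|_2\le C$.

Since $\sup|f|\le\int|f|+\int|f'|$ on $[0,1]$, both $M_t-M_{t-1}$ and its derivative are bounded by $Ca_t$ everywhere. We have $M_t(S_t)=M_{t-1}(S_{t-1})=0$ and $M_t'\le-\kappa_1$. Therefore
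$$|S_t-S_{t-1}|\le|M_t(S_{t-1})|/\kappa_1\le Ca_t .$$
Taylor's formula now gives
$$0=M_t(S_{t-1})+M_{t-1}'(S_{t-1})(S_t-S_{t-1})+O(a_t^2).$$
Put $D_t=-M_t(S_{t-1})/M'_{t-1}(S_{t-1})$. Its conditional mean is zero because $M_{t-1}(S_{t-1})=0$. Moreover, $|D_t|\le Ca_t$, and the remainder satisfies $|A_t|\le Ca_t^2$. Taking $A_1=S_1$ completes the proof. □

*Regime (R3).* Voter $i$'s bliss point maximizes $E[g_i(H)u_{y_i}(\cdot)\mid\mathcal F_t]$, so it is steady by Lemma 2. By Lemma 1 the policy is steady, and we take $e=0$.

*Regime (R1).* Write $u=u_y$. Let $S_t$ be the ruler's myopic bliss point, which is steady by Lemma 2, and let $e_t=\tau_t-S_t$. If $\delta=0$, then $e=0$. For $\delta>0$ define
$$V_t=(1-\delta)E\Big[\sum_{j\ge0}\delta^ju(\tau_{t+j})\,\Big|\,\mathcal F_t\Big],\qquad \gamma_t=E[u(S_t)-u(\tau_t)\mid\mathcal F_t]\ge\frac\kappa2e_t^2 .$$
Almost surely $V_t\ge E[u(S_t)\mid\mathcal F_t]$. Otherwise the ruler would gain by freezing the policy at $S_t$ on the event where the inequality fails. Combining this with
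$$V_t=(1-\delta)E[u(\tau_t)\mid\mathcal F_t]+\delta E[V_{t+1}\mid\mathcal F_t]$$
gives
$$(1-\delta)\gamma_t\le\delta\big(E[V_{t+1}\mid\mathcal F_t]-V_t\big).$$
Take expectations and sum over $t$. Since $|V_t|\le2K$, the bound on $E\sum e_t^2$ follows. Hence $e_t\to0$ and $\tau_t$ converges almost surely. Bounded convergence then gives $EV_t\to Eu(\tau_\infty)$, and so
$$0\le\sum_tE\gamma_t\le\frac{\delta}{1-\delta}\big(Eu(\tau_\infty)-EV_1\big)=\frac{\delta}{1-\delta}\big(R-E[L]\big). \tag{2}$$

*Regime (R2).* Because plans can be randomized, the attainable pairs of payoffs for incomes $y^{inf}$ and $y^{sup}$ form a convex set. Payoffs are affine in income, so an efficient plan cannot be strictly improved for both of these incomes. By the separating hyperplane theorem it maximizes a weighted average of the two payoffs. That average is the payoff of some income $y$, so (R2) is a case of (R1). ■

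**Proof of Proposition 2** The key estimate is the following.

**Lemma 3** *Let $X=S+e$, where $S$ is steady with bound $\beta$ and $\mathcal E\equiv E\sum e_t^2<\infty$. Then*
$$\big\|\,|\pi*X|_T\big\|_2\le\beta\sqrt{\Psi_T}+\Pi\sqrt{\mathcal E}.$$
*If $\Psi=\infty$, then also $\big\|\,|\pi*(X-X_\infty\mathbf 1)|_T\big\|_2=o(\sqrt{\Psi_T})$.*

*Proof.* Summation by parts gives $\pi*S=\psi*D+\psi*A$. The $D_t$ are orthogonal, so $E|\psi*D|_T^2\le\Psi_TE\sum D_t^2$. The triangle inequality gives $|\psi*A|_T\le\sqrt{\Psi_T}\sum|A_t|$. Together with $|\pi*e|_T\le\Pi|e|_T$, this proves the first claim.

For the second, fix $n$, let $S^n_t=S_{\min(t,n)}$, and write
$$X-X_\infty\mathbf 1=(S-S^n)+(S_n-S_\infty)\mathbf 1+\big[S^n-S_n\mathbf 1+e\big].$$
The process $S-S^n$ is steady with a bound $\beta_n$ that tends to zero, and $\|S_n-S_\infty\|_2\le\beta_n$. The bracket has a finite expected sum of squares. After division by $\sqrt{\Psi_T}$, the norm in question therefore has limit superior at most $2\beta_n$. Now let $n\to\infty$. □

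We need one bound that covers all theories at once. Every $s\in C^2[0,1]$ satisfies
$$s(\tau)=s(0)+s'(0)\tau+\int_0^1s''(x)(\tau-x)^+dx. \tag{3}$$
For $x\in[0,1]$ put $X_t^x=(\tau_t-x)^+$, so that $X^0=\boldsymbol\tau$. This process differs from $(S_t-x)^+$ by at most $|e_t|$. By Lemma 1, Lemma 3 applies to it with bounds that are uniform in $x$. Define
$$\Gamma_T=\sqrt{\Psi_T}+|\pi*X^0|_T+\int_0^1|\pi*X^x|_T\,dx ,$$
and let $\|s\|_{C^2}=\max_{j\le2}\sup|s^{(j)}|$. By (3), Minkowski's inequality and Proposition 1,
$$|\pi*s(\boldsymbol\tau)|_T\le\|s\|_{C^2}\,\Gamma_T\ \text{ for all } s,\qquad E\Gamma_T^2\le C\Big(\Psi_T+\Pi^2\frac{\delta}{1-\delta}\Big). \tag{4}$$
The same holds with $S$ in place of $\boldsymbol\tau$ and without the term in $\delta$.

*(a)* The variable $\Gamma_\infty=\lim\Gamma_T$ is a function of the history, and by (4) it is almost surely finite. Hence $\Theta_0=\{H:P_H(\Gamma_\infty<\infty)=1\}$ has prior probability one.

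Take $H\in\Theta_0$ and $G\in\Theta$, and let $v=\pi*(G-H)(\boldsymbol\tau)$. By (1), under $P_H$ the likelihood ratio of $G$ to $H$ is
$$\Lambda_T=\exp\Big(\frac1{\sigma^2}\sum_{t\le T}v_t\eta_t-\frac1{2\sigma^2}\sum_{t\le T}v_t^2\Big). \tag{5}$$
Each $v_t$ is determined before $\eta_t$ is drawn, and $\sum v_t^2\le4K^2\Gamma_\infty^2<\infty$. A square-integrable martingale converges wherever the sum of its conditional variances is finite. So $\Lambda_T$ has a strictly positive limit $\Lambda_\infty$, $P_H$-almost surely.

The limit of the likelihood ratios is the density of the part of $P_G$ that is absolutely continuous with respect to $P_H$ (Durrett, 2005, Section 4.3). Thus $P_G(F)\ge\int_F\Lambda_\infty\,dP_H$ for every event $F$, and so $P_H\ll P_G$. By symmetry, $P_H$ and $P_G$ are equivalent for $H,G\in\Theta_0$.

It follows that each such $P_H$ is equivalent to $P\equiv\int P_G\,\mu(dG)$. By Fubini's theorem, the joint law of $H$ and the history is equivalent to $\mu\otimes P$. Its density is therefore almost everywhere positive, and for $P$-almost every history it is the density of $\mu_\infty$ with respect to $\mu$.

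*(b)* Consider the statistic $\hat h_T=\Psi_T^{-1}\sum_{t\le T}\psi_{t-1}r_t$. Let $\Gamma^x_T=|\pi*(X^x-X^x_\infty\mathbf 1)|_T$. By (1), (3) and the Cauchy–Schwarz inequality,
$$\|\hat h_T-H(\tau_\infty)\|_2\le\Psi_T^{-1/2}\Big(\sigma+K\|\Gamma_T^0\|_2+K\int_0^1\|\Gamma_T^x\|_2\,dx\Big).$$
By Lemma 3, $\Psi_T^{-1/2}\|\Gamma^x_T\|_2$ is uniformly bounded and tends to zero for each $x$. The right side therefore tends to zero. So $H(\tau_\infty)$ is almost surely a function of the history, which is the claim. ■

**Proof of Corollary 1** Let $\alpha_\infty=\mu_\infty(\{H_A\})$. Since $\tau_\infty=\lim S_t$,
$$\alpha_\infty H_A'(\tau_\infty)+(1-\alpha_\infty)H_B'(\tau_\infty)=y .$$
Hence $\tau_\infty\in[\tau_A,\tau_B]$, and it is interior exactly when $0<\alpha_\infty<1$. If $\Psi<\infty$, Proposition 2(a) gives $0<\alpha_\infty<1$. If $\Psi=\infty$, Proposition 2(b) eliminates the false theory whenever $H_A(\tau_\infty)\ne H_B(\tau_\infty)$. ■

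**Proof of Corollary 2** The joint law of $H$ and the history has the same null sets as $\mu\otimes P$, under which $H$ and $\tau_\infty$ are independent. This gives (i). If the event $\{\tau_\infty\notin\mathcal P(H)\}$ is null, Fubini's theorem gives a tax rate that lies in $\mathcal P(H)$ for $\mu$-almost every $H$. This gives (ii). ■

**Proof of Corollary 3** A ruler's payoff depends only on her own policy and production function. The freezing argument in the proof of Proposition 1 is therefore valid however the other rulers react. Lemmas 1–3 hold for any filtration, so each country's $\Gamma_\infty$ is almost surely finite. The likelihood ratio of the world history is a finite product of factors of the form (5). The proof of Proposition 2(a) now applies unchanged. ■

**Proof of Proposition 3** By (5),
$$\mathrm{KL}_T(H,G)=\frac{1}{2\sigma^2}E_H|v|_T^2\le\frac{2K^2}{\sigma^2}E_H\Gamma_T^2 .$$
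Integrating over $H$ and using (4) proves the first claim. In particular, $\mathrm{KL}_T(H_A,H_B)\le\mathcal B_T/\alpha_1$. The inequality of Bretagnolle and Huber (1979) states that $P(F)+Q(F^c)\ge\frac12e^{-\mathrm{KL}(P,Q)}$ for any probability measures $P,Q$ and any event $F$. Apply it to $F=\{\tau_{T+1}\notin\mathcal P(H_A)\}$. ■

**Proof of Proposition 4** Write $N=1/(1-\delta)$ and $\ell=E[L]$. By (2), $0\le\ell\le R$. From now on, constants may also depend on the prior and the shock process. They never depend on $\delta$, on $T$, or on the realized $H$.

*Step 1: Measuring a slope.* Fix $\epsilon\in(0,1)$. Since $\Pi$ is the norm of the filter, there is a finite pattern $z_1,\dots,z_B$ with $\sum z_j^2=1$ such that $w_j\equiv(\pi*z)_j$ satisfies
$$p\equiv\Big(\sum_{j\le B}w_j^2\Big)^{1/2}\ge(1-\epsilon)\Pi .$$
In Steps 1 and 2 we condition on $H$, and constants may depend on this pattern. Let $\Delta=N^{-1/6}$.

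A *probe of size $n$ at $x$* consists of $n$ consecutive blocks of $B$ periods. At the start of block $i$ a fair coin $\xi_i=\pm1$ is tossed, and the policies in the block are $x+\xi_i\Delta z_j$ for $j=1,\dots,B$. Let $r_{i,j}$ and $\eta_{i,j}$ be the corresponding values in (1). The probe returns
$$\hat u'=\frac1{np^2\Delta}\sum_{i\le n}\xi_i\sum_{j\le B}w_jr_{i,j}-y .$$

Let $v_j=\frac12[H(x+\Delta z_j)-H(x-\Delta z_j)]=\Delta z_jH'(x)+O(\Delta^3)$. Then
$$r_{i,j}=\xi_i(\pi*v)_j+\bar r_{i,j}+\eta_{i,j},$$
where $\bar r_{i,j}$ is determined before $\xi_i$ is tossed. All values of $H$ during the probe are within $K\Delta$ of $H(x)$. Hence, with $t=(i-1)B+j$,
$$|\bar r_{i,j}|\le K|\psi_{t-1}|+K\sum_{l\ge t}|\pi_l|+C\Delta .$$
Since $\Psi<\infty$, we have $\psi_t\to0$. Thus $|\sum_jw_j\bar r_{i,j}|\le\omega_i+C\Delta$ for a fixed sequence $\omega_i\to0$. It follows that
$$\hat u'=u'(x)+O(\Delta^2)+\zeta,\qquad \zeta=\frac1{np^2\Delta}\sum_{i\le n}\xi_i\sum_jw_j(\bar r_{i,j}+\eta_{i,j}).$$
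The $n$ summands are martingale differences with bounded fourth moments. The $i$th has second moment at most $p^2\sigma^2+(\omega_i+C\Delta)^2$. Burkholder's inequality and orthogonality give, conditionally on the history before the probe,
$$\|\zeta\|_4\le\frac{C}{\Delta\sqrt n},\qquad E\zeta^2\le(1+o(1))\frac{\sigma^2}{np^2\Delta^2}, \tag{6}$$
where $o(1)$ tends to zero uniformly as $n\to\infty$ and $\Delta\to0$.

*Step 2: An upper bound on $R$.* We construct a plan with four stages. It is feasible for large $N$, because $I$ lies in the interior of $[0,1]$. The *cost* of a stage is the expected undiscounted sum of $u(\tau^*)-u(\tau_t)$ over its periods.

The first stage locates $\tau^*$ roughly. Let $q=1-\kappa/K$ and fix $\nu>1$ with $q\sqrt\nu<1$. Let $m$ be the largest integer with $\nu^m\le N^{5/6}/\log N$. Start from $x_1\in I$. For $i=1,\dots,m$, run a probe of size $\lceil\nu^i\rceil$ at $x_i$, and let $x_{i+1}$ be the projection of $x_i+\hat u'/K$ onto $I$.

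The map $x\mapsto x+u'(x)/K$ is a $q$-contraction with fixed point $\tau^*$, and $\Delta^2\le\nu^{-i/2}/\Delta$ for $i\le m$. So (6) gives
$$\|x_{i+1}-\tau^*\|_4\le q\|x_i-\tau^*\|_4+C\nu^{-i/2}/\Delta .$$
By induction, $\|x_i-\tau^*\|_4\le C\nu^{-i/2}/\Delta$. Thus $\bar x\equiv x_{m+1}$ satisfies
$$\|\bar x-\tau^*\|_4\le CN^{-1/4}\sqrt{\log N}. \tag{7}$$
The cost is at most $C\sum_{i\le m}(\nu^i\Delta^2+\Delta^{-2})=o(\sqrt N)$.

The second stage estimates $k$. Run probes of size $\lceil\sqrt N\rceil$ at $\bar x-\Delta^{1/4}$ and at $\bar x+\Delta^{1/4}$. Subtract the second result from the first, divide by $2\Delta^{1/4}$, and project onto $[\kappa,K]$ to obtain $\hat k$. By (6), (7) and $|H'''|\le K$,
$$\|\hat k-k\|_4\le CN^{-1/24}. \tag{8}$$
The cost is $O(\sqrt N\,\Delta^{1/2})=o(\sqrt N)$.

The third stage is a single probe at $\bar x$ of size $n=\lceil\sigma\sqrt N/(p\hat k\Delta^2)\rceil$, which is of order $N^{5/6}$. Each block loses at most
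$$\tfrac k2\Delta^2+C\big(\Delta|\bar x-\tau^*|+|\bar x-\tau^*|^2+\Delta^3\big).$$
By (7) and (8), the cost is at most $(1+o(1))\,\sigma\sqrt N/(2p)$.

In the fourth stage the policy is fixed forever at $\hat\tau$, the projection onto $I$ of $\bar x+\hat u'/\hat k$, where $\hat u'$ comes from the third stage. We have
$$\bar x+\frac{\hat u'}{\hat k}-\tau^*=\frac{\zeta}{\hat k}+\Big(1-\frac k{\hat k}\Big)(\bar x-\tau^*)+O\big(|\bar x-\tau^*|^2+\Delta^2\big).$$
By (7) and (8), all terms on the right except the first are $o(N^{-1/4})$ in $L^2$. Using (6) as well,
$$E(\hat\tau-\tau^*)^2\le(1+o(1))\frac{\sigma}{pk\sqrt N},\qquad \|\hat\tau-\tau^*\|_4\le CN^{-1/4}\sqrt{\log N}.$$
The expected loss per period is therefore at most
$$\tfrac k2E(\hat\tau-\tau^*)^2+CE|\hat\tau-\tau^*|^3\le(1+o(1))\frac{\sigma}{2p\sqrt N}.$$

The discounted regret of the plan is at most this amount plus $1/N$ times the cost of the first three stages. All estimates are uniform in $H$, an optimal plan does at least as well, and $\epsilon$ is arbitrary. Hence
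$$\limsup_{\delta\to1}\sqrt N\,R\le\sigma/\Pi. \tag{9}$$

*Step 3: A perturbation that is costly to detect.* We return to an optimal plan and to expectations over $H$. Fix an integer $n\ge1$. Constants $C_n$ may depend on it. Define
$$\Phi(\tau)=\sqrt k\int_0^\tau\big(1-(x-\tau^*)^2\big)^ndx=\sum_{j=1}^{2n+1}c_j(H)\,\tau^j .$$
Then $0\le\Phi'\le\sqrt k$ and $\Phi'(\tau^*)=\sqrt k$. Since $k\le|H''(x)|+K|x-\tau^*|$ and $|a|e^{-na^2}\le n^{-1/2}$ for all $a$,
$$\sqrt k\,\Phi'(x)\le(1+\epsilon_n)|H''(x)|,\qquad \epsilon_n\equiv\frac K{\kappa\sqrt n}.$$
For any tax rates $\tau$ and $\tau'$, integration over the interval between them gives
$$\begin{aligned}\tfrac12\big(\Phi(\tau)-\Phi(\tau')\big)^2&=\int\Phi'(x)\,|\Phi(\tau)-\Phi(x)|\,dx\\&\le(1+\epsilon_n)\int|\tau-x|\,|H''(x)|\,dx\\&=(1+\epsilon_n)\big[u(\tau')-u(\tau)+u'(\tau')(\tau-\tau')\big].\end{aligned}$$
Take $\tau=\tau_t$ and $\tau'=S_t$. Since $E[u'(S_t)\mid\mathcal F_t]=0$, inequality (2) yields
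$$E\sum_t\big(\Phi(\tau_t)-\Phi(S_t)\big)^2\le2(1+\epsilon_n)N(R-\ell).$$
The first bound in (4) holds for all functions simultaneously, so its version for $S$ applies to the random function $\Phi$. As $\Psi<\infty$, it gives $\||\pi*\Phi(S)|_T\|_2\le C_n$. Therefore, for every $T$,
$$\big\|\,|\pi*\Phi(\boldsymbol\tau)|_T\big\|_2\le C_n+\Pi\sqrt{2(1+\epsilon_n)N(R-\ell)}. \tag{10}$$

*Step 4: Integration by parts.* Define
$$Y(H,\tau)=(\tau^*-\tau)\sqrt{Q},\qquad Q=-2\int_0^1(1-a)H''\big(\tau^*+a(\tau-\tau^*)\big)\,da\in[\kappa,K].$$
By Taylor's formula, $Y^2=2[u(\tau^*)-u(\tau)]$. Let $Y_T=Y(H,\tau_T)$. Then $Y_T\to Y_\infty$ boundedly, and $Y_\infty^2=2L$.

Let $\partial_j$ denote differentiation with respect to $\theta_j$, holding the history fixed. The implicit function theorem gives $\partial_j\tau^*=j(\tau^*)^{j-1}/k$. Since $H\in C^3$, the functions $k$, $c_j$, $Q$ and $Y$ have bounded continuous derivatives in each $\theta_j$. Moreover,
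$$\sum_jc_j\partial_j\tau^*=\Phi'(\tau^*)/k=k^{-1/2},\qquad |Q-k|\le K|\tau-\tau^*|.$$
Hence $J_T\equiv\sum_jc_j\,\partial_jY(H,\tau_T)$ satisfies
$$|J_T-1|\le C_n|Y_T|. \tag{11}$$

Let $\varphi$ be continuously differentiable. Holding $G$ and the other coefficients fixed, consider
$$\theta_j\mapsto f_j(\theta_j)\,c_j(H)\,E_H[\varphi(Y_T)].$$
This function vanishes at $\pm\bar\theta_j$, so its derivative integrates to zero. The expectation involves finitely many normal densities whose means are bounded and affine in $\theta_j$, so we may differentiate under it. Summing the resulting identities over $j\le2n+1$ and averaging over the remaining variables gives
$$E[\varphi'(Y_T)J_T]=E[\varphi(Y_T)W_T], \tag{12}$$
where
$$W_T=-\sum_j\Big(c_j\frac{f_j'(\theta_j)}{f_j(\theta_j)}+\partial_jc_j\Big)-\frac1{\sigma^2}\sum_{t<T}\big(\pi*\Phi(\boldsymbol\tau)\big)_t\,\eta_t .$$
The first sum has $L^2$ norm at most $C_n$ because the prior is rich. The second is a martingale conditionally on $H$. By (10),
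$$\|W_T\|_2\le C_n+\frac\Pi\sigma\sqrt{2(1+\epsilon_n)N(R-\ell)}. \tag{13}$$

*Step 5: The constants.* Take $\varphi(Y)=Y$ in (12). Apply the Cauchy–Schwarz inequality, use (11) and (13), and let $T\to\infty$. Since $EY_\infty^2=2\ell$,
$$1\le C_n\sqrt\ell+\frac{2\Pi}\sigma\sqrt{(1+\epsilon_n)N\ell(R-\ell)} .$$
By (9), $\ell\le R\to0$. Letting first $\delta\to1$ and then $n\to\infty$ gives
$$\liminf_{\delta\to1}4N\ell(R-\ell)\ge\sigma^2/\Pi^2 .$$
But $4\ell(R-\ell)=R^2-(R-2\ell)^2$. Together with (9), this forces $\sqrt NR\to\sigma/\Pi$ and $\sqrt N\ell\to\sigma/(2\Pi)$.

*Step 6: The limit law.* Let $b=(\sigma/(\Pi\sqrt N))^{1/2}$. In this step, $\limsup$ is taken first as $T\to\infty$ and then as $\delta\to1$. Step 5 and (13) give
$$EY_\infty^2/b^2\to1,\qquad \limsup b^2EW_T^2\le1+\epsilon_n .$$
By (11) and (12), $E[Y_TW_T]=EJ_T$ tends to one in the same order of limits. Expanding the square,
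$$\limsup E(bW_T-Y_T/b)^2\le\epsilon_n .$$
For real $a$, apply (12) to $\varphi(Y)=e^{iaY/b}$. This gives
$$\Big|E\big[(ia-Y_T/b)\,e^{iaY_T/b}\big]\Big|\le|a|\,\|J_T-1\|_2+\|bW_T-Y_T/b\|_2 .$$
The left side does not depend on $n$. Hence $E[(ia-Y_\infty/b)e^{iaY_\infty/b}]\to0$ as $\delta\to1$.

The variables $Y_\infty/b$ are bounded in $L^2$ for $\delta$ near one, so they are tight and uniformly integrable. The characteristic function $f$ of any weak limit point therefore satisfies $f'(a)=-af(a)$ and $f(0)=1$. Thus $f(a)=e^{-a^2/2}$, and $Y_\infty/b\Rightarrow N(0,1)$. Finally, $L=Y_\infty^2/2$, and $Q/k\to1$ in probability at $\tau=\tau_\infty$. Both limit laws follow. ■

**Proof of Proposition 5** The posterior mean $H_t=E[H\mid\mathcal F_t]$ lies in $\Theta$ and does not depend on $y_t$. By martingale convergence at rational points and equicontinuity, $H_t'$ converges uniformly to $H_\infty'=E[H'\mid\mathcal F_\infty]$ almost surely. So $S_t(\cdot)$ converges uniformly on $\mathcal Y$ to the continuous, strictly decreasing function $S_\infty(\cdot)$ defined by $H_\infty'(S_\infty(y))=y$.

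Let $F$ be the distribution of $y_t$, and let $w$ be bounded and measurable with $\int w\,dF=0$. Condition on $H$ and on everything that precedes the draw of $y_t$. The lagged terms in (1) are then fixed, so $w(y_t)r_t$ has conditional mean $\int w(y)H(S_t(y))\,dF(y)$ and bounded conditional variance. The strong law for martingale differences gives
$$\frac1T\sum_{t\le T}w(y_t)r_t\to\int w(y)H(S_\infty(y))\,dF(y)\quad\text{almost surely.}$$
The right side is therefore a function of the history.

Let $w$ run through differences of normalized indicators of intervals that shrink to $y$ and to $y'$. This shows that $H(S_\infty(y))-H(S_\infty(y'))$ is a function of the history. Dividing by $S_\infty(y)-S_\infty(y')$ and letting $y'\to y$, so is $H'(S_\infty(y))$. It therefore equals its conditional expectation, which is $H'_\infty(S_\infty(y))=y$.

Hence, almost surely, $S_\infty(y)=\tau^y(H)$ on a countable dense subset of $\mathcal Y$, and by continuity on all of $\mathcal Y$. These bliss points form a compact subset of the interior of $\mathcal P(H)$, which proves the last claim. ■

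## References

Aghion, P., P. Bolton, C. Harris, and B. Jullien (1991): "Optimal Learning by Experimentation," *Review of Economic Studies*, 58(4), 621–654.

Berentsen, A., E. Bruegger, and S. Loertscher (2008): "Learning, Public Good Provision, and the Information Trap," Working Paper 371, Institute for Empirical Research in Economics, University of Zurich.

Box, G. E. P., and G. C. Tiao (1965): "A Change in Level of a Non-Stationary Time Series," *Biometrika*, 52, 181–192.

Bretagnolle, J., and C. Huber (1979): "Estimation des densités: risque minimax," *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47, 119–137.

Callander, S. (2011): "Searching for Good Policies," *American Political Science Review*, 105(4), 643–662.

Durrett, R. (2005): *Probability: Theory and Examples*, 3rd ed. Brooks/Cole.

Easley, D., and N. M. Kiefer (1988): "Controlling a Stochastic Process with Unknown Parameters," *Econometrica*, 56(5), 1045–1064.

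Gill, R. D., and B. Y. Levit (1995): "Applications of the van Trees Inequality: A Bayesian Cramér-Rao Bound," *Bernoulli*, 1, 59–79.

"Information-Exploration Trade-off Under Identification: Sharp Regret Constants and Probe-Variance Caps" (2026), arXiv:2612.11287.

Kaji, T., M. Kandori, and Y. Yamamoto (2026a): "Persistent Misperception with Correctly Specified Models, Part I: General Smooth Policy," arXiv:2611.39026.

——— (2026b): "Persistent Misperception with Correctly Specified Models, Part II: Rational Under-learning," arXiv:2611.39027.

Kant, I. (1784): "Beantwortung der Frage: Was ist Aufklärung?," *Berlinische Monatsschrift*.

Keller, G., and S. Rady (1999): "Optimal Experimentation in a Changing Environment," *Review of Economic Studies*, 66(3), 475–507.

Keskin, N. B., and A. Zeevi (2014): "Dynamic Pricing with an Unknown Demand Model: Asymptotically Optimal Semi-Myopic Policies," *Operations Research*, 62(5), 1142–1167.

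Kiefer, J., and J. Wolfowitz (1952): "Stochastic Estimation of the Maximum of a Regression Function," *Annals of Mathematical Statistics*, 23(3), 462–466.

Loertscher, S., and A. McLennan (2012): "Some People Never Learn, Rationally," working paper.

McLennan, A. (1984): "Price Dispersion and Incomplete Learning in the Long Run," *Journal of Economic Dynamics and Control*, 7(3), 331–347.

Moulin, H. (1980): "On Strategy-Proofness and Single Peakedness," *Public Choice*, 35(4), 437–455.

Nelson, C. R., and C. I. Plosser (1982): "Trends and Random Walks in Macroeconomic Time Series," *Journal of Monetary Economics*, 10(2), 139–162.

Piketty, T. (1995): "Social Mobility and Redistributive Politics," *Quarterly Journal of Economics*, 110(3), 551–584.

Rosenberg, D., E. Solan, and N. Vieille (2009): "Informational Externalities and Emergence of Consensus," *Games and Economic Behavior*, 66(2), 979–994.

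Rothschild, M. (1974): "A Two-Armed Bandit Theory of Market Pricing," *Journal of Economic Theory*, 9(2), 185–202.

Rustichini, A., and A. Wolinsky (1995): "Learning about Variable Demand in the Long Run," *Journal of Economic Dynamics and Control*, 19, 1283–1292.

Stein, C. (1972): "A Bound for the Error in the Normal Approximation to the Distribution of a Sum of Dependent Random Variables," *Proceedings of the Sixth Berkeley Symposium on Mathematical Statistics and Probability*, 2, 583–602.
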